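# A Short Regret Proof for Importance Sampling with Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of importance distributions lets one simulation serve many rare events. The paper *Importance Sampling with Online Learning: Methodology and Applications* (ISOL) learns the mixture from the simulation itself, and its main theorem bounds the regret of the SumVar algorithm by $O((\ln T)^2/T)$. We give a short, self-contained proof. The idea is that $t$ times the regret cannot increase once it exceeds a fixed level. The proof retains the stated dependence on the problem parameters, accounts for adaptive sampling, and improves the rate to $O(\ln T/T)$. We also give two counterexamples. The first shows that the theorem needs a true curvature constant in place of the formula offered in ISOL. The second refutes ISOL's companion bound for the SimCos algorithm.

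## 1. Introduction

Importance sampling estimates a small probability by simulating from a distribution under which the event is common. With several events, the simulation budget must be divided among several such distributions.

**Example 1.** *A network carries $N$ flows. For each flow we have a distribution on link failures that makes its outage likely. A sample drawn for one flow can be reweighted and used for all the others. The best sampling proportions depend on sums over exponentially many failure patterns, so they must be learned.*

SumVar learns these proportions by Frank–Wolfe steps with an estimated gradient. Its guarantee is Theorem 4 of ISOL, whose proof follows Berthet & Perchet (2017). That proof first establishes a slow rate. It then improves the rate through an auxiliary quadratic, two last-passage times and three cases, and finally sums the confidence widths in two regimes. It also has a gap: Bernstein's inequality is applied to a function that depends on the samples.

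This paper makes the following contributions.

- We replace the slow rate, the case analysis and the summations by one identity and one induction. This proves ISOL's Theorem 4 and saves a logarithm.
- We prove the required concentration from $e^y\le 1+y+y^2$. The extra variance term caused by adaptivity cancels against a term of the same identity.
- We show that two other claims of ISOL are false: its formula for the strong convexity constant, and its SimCos bound.

The whole regret proof is in Sections 2 and 3. It uses no lemma from ISOL and no outside convergence or concentration theorem.

## 2. Problem Formulation

We recall the model and record the elementary bounds that follow from it.

### 2.1. Mixture Importance Sampling

Let $P$ be a distribution on $\Omega=\{0,1\}^M$. Consider $N\ge2$ events $\mathcal E_n\subset\Omega$ with importance distributions $Q_n$. Write $\mu_n=P(\mathcal E_n)$ and $\mu=\sum_n\mu_n\le N$. For $w$ in the probability simplex $\Delta$, let $Q_w=\sum_nw_nQ_n$, and let $\mathbb E_w$ denote expectation under $Q_w$.

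**Assumption 1.** *For some finite $\xi\ge1$, we have $Q_n\le\xi Q_{n'}$ for all $n,n'$. Also, $Q_n\ge P$ on $\mathcal E_n$.*

The first condition is ISOL's $\xi$-similarity. The second is what ISOL means by a customized distribution; see its Eq. (A.18).

Up to an additive constant, the sum of the $N$ estimation variances is
$$L(w)=\sum_x\frac{f(x)}{Q_w(x)},\qquad f=P^2\sum_n\mathbf 1_{\mathcal E_n}.$$
Expressions with a factor $f$ are taken to be zero where $f=0$. For all $v,w\in\Delta$, Assumption 1 gives
$$Q_v\le\xi Q_w,\qquad P\le \xi Q_w\ \text{ on }\{f>0\},\qquad 0\le L(w)\le\xi\mu. \tag{1}$$
The identity $\frac1q=\frac1p-\frac{q-p}{p^2}+\frac{(q-p)^2}{qp^2}$ gives the exact expansion
$$L(v)=L(w)+\nabla L(w)^\top(v-w)+D(v,w),\qquad D(v,w)=\sum_x\frac{f\,(Q_v-Q_w)^2}{Q_vQ_w^2}\ge0. \tag{2}$$

### 2.2. The Learning Framework

In round $t$ the learner chooses an arm $I_t\in[N]$ and draws $x^{(t)}\sim Q_{I_t}$. Let $w^*$ minimize $L$ over $\Delta$. The sampling proportions and the regret are
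$$w^{(t)}=\frac1t\sum_{s\le t}e_{I_s},\qquad R(w)=L(w)-L(w^*),\qquad R_t=R(w^{(t)}).$$
ISOL's bound involves two more parameters.

**Assumption 2.** *The point $w^*$ is at Euclidean distance $\eta>0$ from the relative boundary of $\Delta$. For some $\alpha>0$, we have $R(w)\ge\frac\alpha2\|w-w^*\|^2$ on $\Delta$.*

The growth condition holds whenever $L$ is $\alpha$-strongly convex on $\Delta$, which is the meaning of $\alpha$ in ISOL. Section 4 discusses the value that ISOL assigns to it.

Moving the mass $w_n^*$ to another coordinate reaches the boundary, so $w_n^*\ge\eta/2$. Hence $Q_{w^*}\ge\frac\eta2P\sum_n\mathbf 1_{\mathcal E_n}$. Moreover, one of $e_1,e_2$ is at distance at least $1/\sqrt2$ from $w^*$, and its regret is at most $\xi\mu$. These three facts give
$$N\le\frac2\eta,\qquad f\le\frac2\eta\,PQ_{w^*},\qquad \alpha\le4\xi\mu. \tag{3}$$
In particular, $\eta\le1$.

## 3. Learning to Minimize the Sum of Variances

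We describe the algorithm, state two lemmas and the regret bound, and then prove them. Fix a horizon $T$ and the algorithm's parameter $T_0\ge2$. (The choice $T_0=1$ gives the same algorithm as $T_0=2$.) Put
$$\Lambda=\ln\max(T,T_0),\qquad V=N\xi^5\mu.$$

### 3.1. The Learning Algorithm

**Gradient estimation.** Define $Z_{n,w}=fQ_n/Q_w^3$, so that $\nabla_nL(w)=-\mathbb E_wZ_{n,w}$. From $f\le NP^2$ and (1),
$$0\le Z_{n,w}\le N\xi^3,\qquad \mathbb E_wZ_{n,w}^2=\sum_x\frac f{Q_w}\cdot\frac{fQ_n^2}{Q_w^4}\le N\xi^4L(w)\le V. \tag{4}$$
After $t$ samples, SumVar estimates the gradient at $w=w^{(t)}$ by
$$g_n^{(t)}=-\frac1t\sum_{s\le t}Z_{n,w}(x^{(s)}).$$

**Arm selection.** SumVar plays each arm once. For $t\ge N$ it chooses
$$I_{t+1}\in\operatorname{argmin}_n\big(g_n^{(t)}-c_n^{(t)}\big).$$
The confidence widths in ISOL are
$$c_n^{(t)}=\frac{rz_n}3+\sqrt{\Big(\frac{rz_n}3\Big)^2+2r\operatorname{Var}_wZ_{n,w}},\qquad r=\frac{2\ln\max(t+1,T_0)}{t+1}, \tag{5}$$
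where $z_n=\max_x|Z_{n,w}(x)-\mathbb E_wZ_{n,w}|$. By (4), they satisfy
$$0\le c_n^{(t)}\le2\sqrt{V\Lambda/t}+2N\xi^3\Lambda/t\qquad(N\le t<T). \tag{6}$$
We use no other property of the widths.

### 3.2. Regret Analysis

**Descent property.** The first lemma says that the steepest arm does better than a step toward $w^*$.

**Lemma 1.** *For every $w\in\Delta$,*
$$\min_n\nabla_nL(w)\le\nabla L(w)^\top w^*-\frac\eta3\Big(\sqrt{\alpha R(w)}+R(w)\Big).$$

**Concentration property.** Write $D_t=D(w^*,w^{(t)})$ and $K=108\,\xi^4/\eta$.

**Lemma 2.** *With probability at least $1-4/T$, for all $N\le t<T$,*
$$\big\|g^{(t)}-\nabla L(w^{(t)})\big\|_\infty\le\frac{D_t}2+5\sqrt{\frac{V\Lambda}t}+\frac{4NK\Lambda}t.$$

**Regret upper bound.** The two lemmas yield our main result.

**Theorem 1.** *Under Assumptions 1 and 2, SumVar with any widths satisfying (6) has*
$$\mathbb ER_T\le C\,\frac{N\xi^5\mu}{\alpha\eta^2}\cdot\frac{\ln\max(T,T_0)}{T}$$
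*for every $T\ge1$, where $C$ is an absolute constant.*

**Corollary 1 (Theorem 4 of ISOL).** *Use the widths (5), and put $\beta=2\xi^3\mu$. If $2\Lambda/T\ge9\mu/(4N\xi)$, then $\mathbb ER_T\le C_1/T$. In all cases, $\mathbb ER_T\le C_3/T+C_6(\ln T)^2/T$. Here*
$$C_1=O\Big(\frac{N^2(\ln T_0)^2\xi^6}{\alpha\eta^2}\Big),\qquad C_3=O\Big(\frac{N(\ln T_0)^2\beta\xi^2}{\alpha\eta^2}\Big),\qquad C_6=O\Big(\frac{N\xi^5\mu}{\alpha\eta^2}\Big),$$
*with absolute implied constants.*

**Remark:** These are ISOL's Eqs. (22) and (23), with several nonnegative terms removed. The factor $\mu$ in $C_6$ appears in ISOL's detailed statement, Eq. (B.60), and is suppressed in its main text. We prove the $O(\cdot)$ statement and do not claim the particular numerical coefficients in ISOL's appendix. Theorem 1 also allows $c_n^{(t)}=0$, which avoids the unknown variances in (5).

### 3.3. Proofs

**Proof of Lemma 1:** The case $w=w^*$ is immediate. Otherwise let $d=w-w^*$ and $z=w^*-\eta d/\|d\|$, so that $z\in\Delta$. By (2), $\nabla L(w)^\top d\ge R(w)$. Hence
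$$\min_n\nabla_nL(w)\le\nabla L(w)^\top z\le\nabla L(w)^\top w^*-\eta R(w)/\|d\|.$$
We have both $\|d\|\le\sqrt{2R(w)/\alpha}$ and $\|d\|\le\sqrt2$. Average the two resulting bounds and use $2\sqrt2<3$. ∎

**Proof of Lemma 2:** We may assume $T>N$. For $h:\Omega\to\mathbb R$, put
$$\operatorname{err}_t(h)=\frac1t\sum_{s\le t}h(x^{(s)})-\mathbb E_{w^{(t)}}h.$$
We must bound $|\operatorname{err}_t(Z_{n,w})|$ at the random point $w=w^{(t)}$. We split $Z_{n,w}$ into the fixed function $Z_{n,w^*}$ and a remainder.

**Step 1: A fixed function.** Fix $t$, $h$, and positive numbers $u$ and $k\ge\max|h|$. For $|y|\le1$ we have $e^y\le1+y+y^2$. Thus, given the past and $I_s$, the mean of $e^{\pm h(x^{(s)})/k}$ is at most $\exp\sum_xQ_{I_s}(\pm h/k+h^2/k^2)$. Since $\sum_{s\le t}Q_{I_s}=tQ_{w^{(t)}}$, successive conditioning gives
$$\mathbb E\exp\Big(\pm\frac tk\operatorname{err}_t(h)-\frac t{k^2}\mathbb E_{w^{(t)}}h^2\Big)\le1.$$
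By Markov's inequality, with probability at least $1-2e^{-u}$,
$$|\operatorname{err}_t(h)|\le\frac{\mathbb E_{w^{(t)}}h^2}k+\frac{ku}t. \tag{7}$$

**Step 2: The remainder.** At a point where $f>0$, write $p=Q_w$, $q=Q_{w^*}$ and $m=\min(p,q)$. Then $|p^{-3}-q^{-3}|\le3|p-q|/(m^2pq)$, and so
$$\mathbb E_w(Z_{n,w}-Z_{n,w^*})^2\le9\sum_x\frac{f(p-q)^2}{qp^2}\cdot\frac{fpQ_n^2}{qm^4}.$$
By (3) and (1), the last fraction is at most $\frac2\eta PpQ_n^2/m^4\le2\xi^4/\eta$. This gives the first bound below, and the second follows from it and (4):
$$\mathbb E_w(Z_{n,w}-Z_{n,w^*})^2\le\frac K6D(w^*,w),\qquad \mathbb E_wZ_{n,w^*}^2\le2V+\frac K3D(w^*,w). \tag{8}$$

**Step 3: A union bound.** For every $n$ and every $N\le t<T$, apply (7) to

- $h=Z_{n,w^*}$, with $k=K+\sqrt{Vt/\Lambda}$ and $u=3\Lambda$;
- $h=Z_{n,w}-Z_{n,w^*}$ for each $w\in\Delta$ with $tw\in\mathbb Z^N$, with $k=K$ and $u=2N\Lambda$.

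In both cases $|h|\le N\xi^3\le K$. There are at most $T^N$ pairs $(t,w)$, since the count vector $tw$ determines the pair. The total failure probability is therefore at most $2NT^{-2}+2NT^{-N}\le4/T$.

Outside the failure event we may take $w=w^{(t)}$. Then (8) gives
$$|\operatorname{err}_t(Z_{n,w^*})|\le\frac{D_t}3+5\sqrt{\frac{V\Lambda}t}+\frac{3K\Lambda}t,\qquad |\operatorname{err}_t(Z_{n,w}-Z_{n,w^*})|\le\frac{D_t}6+\frac{2NK\Lambda}t.$$
Adding these proves the lemma. ∎

**Proof of Theorem 1:** Work on the event of Lemma 2, and set $Y_t=tR_t$.

**Step 1: One round.** Fix $N\le t<T$. Write $w=w^{(t)}$, $w'=w^{(t+1)}$ and $I=I_{t+1}$, so that $w'-w=(e_I-w)/(t+1)$. Expanding both $L(w')$ and $L(w^*)$ at $w$ by (2) gives the identity
$$Y_{t+1}-Y_t=\nabla L(w)^\top(e_I-w^*)-D_t+(t+1)D(w',w). \tag{9}$$
Since $|Q_I-Q_w|\le\xi Q_w$, the last term is at most $\xi^2L(w')/(t+1)\le N\xi^3/t$. The selection rule gives
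$$\nabla_IL(w)\le\min_n\nabla_nL(w)+2\|g^{(t)}-\nabla L(w)\|_\infty+\max_nc_n^{(t)}.$$
Bound these three terms by Lemma 1, Lemma 2 and (6), and substitute in (9). The terms $D_t$ cancel. With $a=12\sqrt{V\Lambda}$ and $b=9NK\Lambda$, we obtain
$$Y_{t+1}-Y_t\le\frac{a-\frac\eta3\sqrt{\alpha Y_t}}{\sqrt t}+\frac{b-\frac\eta3Y_t}{t}. \tag{10}$$

**Step 2: Induction.** Let
$$B=\frac{9a^2}{\alpha\eta^2}+\frac{3b}\eta.$$
By (3), $b\ge486N^2\xi^4\Lambda$. As $\mu\le N$, each of $a$, $N\xi\mu$ and $4\xi\mu$ is at most $b$.

For $t\le N$ we have $Y_t\le N\xi\mu\le b$. For $t\ge N$, (10) shows that $Y_{t+1}\le Y_t$ if $Y_t\ge B$, and that $Y_{t+1}\le B+a+b$ otherwise. By induction, $Y_T\le B+2b$.

The failure event contributes at most $(4/T)\,T\xi\mu\le b$ to $\mathbb EY_T$. Hence $\mathbb EY_T\le B+3b\le2B$. Finally, $\alpha\le4\xi\mu$ gives
$$B=\frac{1296\,V\Lambda}{\alpha\eta^2}+\frac{2916\,N\xi^4\Lambda}{\eta^2}\le\frac{12960\,V\Lambda}{\alpha\eta^2}.\qquad∎$$

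**Proof of Corollary 1:** The second bound follows from Theorem 1, because $\Lambda\le2(\ln T_0)^2+2(\ln T)^2$. The hypothesis of the first bound implies $\mu\le N\xi\Lambda/T$. By (1) and (3),
$$\alpha\eta^2R_T\le4(\xi\mu)^2\le4N^2\xi^4\Lambda^2/T^2.$$
Now use $\Lambda^2/T\le(\ln T_0)^2+1\le4(\ln T_0)^2$. ∎

**Remark:** The rate survives when $L$ has flat directions. Assume $\mu>0$, and let $\mathcal K$ be the space of zero-sum vectors $v$ with $Q_v=0$ on $\{f>0\}$. In Lemma 1, take $d$ to be the component of $w-w^*$ orthogonal to $\mathcal K$. This does not change its inner product with any gradient. Also,
$$R(w)\ge D(w,w^*)\ge\sum_xfQ_d^2\ge\frac\alpha2\|d\|^2$$
for some $\alpha\in(0,4\xi\mu]$, since the quadratic form is positive definite on zero-sum vectors orthogonal to $\mathcal K$. The rest of the proof is unchanged. Thus $\mathbb ER_T=O(\ln T/T)$ on every instance that satisfies Assumption 1 and has an interior minimizer.

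## 4. Limits of the Original Statements

This section explains our reading of $\alpha$ and why we prove no bound for SimCos. The proofs are in the appendix, and Section 3 does not depend on them.

**The curvature constant.** Theorem 2 of ISOL asserts strong convexity with constant $\alpha_0=2\mu^2/(N\xi^2)$. This fails when $Q_1=\dots=Q_N$, since $L$ is then constant on $\Delta$. The regret bound with $\alpha_0$ fails too, so $\alpha$ must reflect the actual curvature.

**Proposition 1.** *Fix $T_0$. There is $\gamma>0$ such that, for every large $T$, SumVar with the widths (5) has $\mathbb ER_T\ge\gamma/\sqrt T$ on some instance satisfying Assumption 1 with $N=3$, $\xi=7$, $\mu=3/8$ and $w^*=(\frac13,\frac13,\frac13)$.*

**The simulation cost.** ISOL's second algorithm targets $\max_n\sigma_n^2(w)/(\mu_n-o_n)^2$. Here $\sigma_n^2(w)$ is the one-sample variance for $\mathcal E_n$, and $o_n$ is a given threshold. Theorem 7 of ISOL claims regret $O(\sqrt{\ln T/T})$. Its proof relies on the assertion that a maximum of affine functions is minimized at a vertex (Claim 5 of its Appendix C). Both the assertion and the theorem are false.

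**Proposition 2.** *There is an instance satisfying Assumption 1 on which SimCos has $\liminf_{T\to\infty}\mathbb ER_T>0$ for every $T_0$, where regret is measured in simulation cost.*

## 5. Related work

**This proof vs. bandit optimization:** SumVar and its guarantee are due to ISOL; the framework also appears in Liu, Xie & Lui (2020; 2023). The underlying method is the upper-confidence Frank–Wolfe algorithm of Berthet & Perchet (2017). They take valid confidence bounds as part of the feedback model, with accuracy depending on each arm's own sample count. Here every sample informs every coordinate, and our proof uses this. Dibaei Nia & Farnia (2026) show that exploration bonuses are unnecessary for other mixture objectives.

**This proof vs. Frank–Wolfe analyses:** Lemma 1 is a form of the interior-optimum argument of Guélat & Marcotte (1986). Showing that a rescaled error stays bounded is familiar from herding (Chen, Welling & Smola, 2010), and threshold inductions appear in Wirth, Kerdreux & Pokutta (2022). The closest stochastic analysis is that of Lafond, Wai & Moulines (2015), who prove fast rates with inexact gradients by induction. They use step size $2/(t+1)$ and independent, identically distributed data, and their general gradient bound carries the square root of the dimension. SumVar has step size $1/(t+1)$ and adaptive data. The cancellation of $D_t$ lets us handle it without an extra factor of $N$.

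**This proof vs. concentration arguments:** Inequality (7) is the standard exponential martingale bound going back to Freedman (1975). Bounding a second moment by a curvature term, as in (8), follows the idea of the Bernstein condition in learning theory (Bartlett & Mendelson, 2006). Marin, Pudlo & Sedki (2012) compare adaptive importance weights with the weights at the limiting parameter in a consistency proof.

## 6. Conclusion

The SumVar guarantee reduces to inequality (10), which keeps $tR_t$ below a level of order $\ln T$. This proves ISOL's main theorem, with its curvature constant correctly interpreted, at the better rate $O(\ln T/T)$. No vanishing regret bound holds in general for SimCos as it is defined.

## References

ISOL. *Importance Sampling with Online Learning: Methodology and Applications.* Manuscript. All theorem and equation numbers attributed to ISOL refer to this version.

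Bartlett, P. L. and Mendelson, S. Empirical minimization. *Probability Theory and Related Fields*, 135, 2006.

Berthet, Q. and Perchet, V. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. In *NeurIPS*, 2017. arXiv:1702.06917.

Chen, Y., Welling, M., and Smola, A. Super-samples from kernel herding. In *UAI*, 2010.

Dibaei Nia, B. and Farnia, F. Mixture-Greedy for online generative model selection: Is UCB necessary in diversity-aware multi-armed bandits? arXiv:2603.21716, 2026.

Freedman, D. A. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

Guélat, J. and Marcotte, P. Some comments on Wolfe's "away step". *Mathematical Programming*, 35, 1986.

Lafond, J., Wai, H.-T., and Moulines, E. On the online Frank-Wolfe algorithms for convex and non-convex optimizations. arXiv:1510.01171, 2015.

Liu, T., Xie, H., and Lui, J. C. S. Optimizing mixture importance sampling via online learning: Algorithms and applications. In *IEEE INFOCOM*, 2020.

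Liu, T., Xie, H., and Lui, J. C. S. Online zero-cost learning: Optimizing large scale network rare threats simulation. *IEEE Transactions on Mobile Computing*, 2023.

Marin, J.-M., Pudlo, P., and Sedki, M. Consistency of the adaptive multiple importance sampling. arXiv:1211.2548, 2012.

Wirth, E., Kerdreux, T., and Pokutta, S. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. arXiv:2205.12838, 2022.

## Appendix

### A. Counterexample for the curvature formula

**Proof of Proposition 1:** Take $\Omega=\{0,1\}^3$, and let all three events be $\mathcal E=\{x_3=1\}$. Give each point of $\mathcal E$ probability $1/32$ and each other point probability $7/32$. Put $\phi=(-1)^{x_1}\mathbf 1_{\mathcal E}$, $\psi=(-1)^{x_2}\mathbf 1_{\mathcal E}$ and $\delta=T^{-1/4}\le1/4$. Define
$$8Q_1=1+\phi/2-\delta\psi,\qquad 8Q_2=1-\phi/2-\delta\psi,\qquad 8Q_3=1+2\delta\psi.$$
Assumption 1 holds with $\xi=7$. All constants below are independent of $T$.

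We have $8Q_w=1+(w_1-w_2)\phi/2+(3w_3-1)\delta\psi$. The gradient has equal coordinates at the uniform mixture, so that mixture is optimal. Since $\phi$ and $\psi$ are orthogonal, (2) gives
$$R(w)\ge\gamma_0\delta^2(3w_3-1)^2 \tag{A.1}$$
for a constant $\gamma_0>0$. Choosing arm 3 after $t$ samples requires
$$\frac{c_1^{(t)}+c_2^{(t)}}2-c_3^{(t)}\le\frac{g_1^{(t)}+g_2^{(t)}}2-g_3^{(t)}=\frac{3\delta}{8t}\sum_{s\le t}\frac{f\psi}{Q_{w^{(t)}}^3}(x^{(s)}). \tag{A.2}$$

*The right side.* Uniformly in $w$, the function $f\psi/Q_w^3$ is a linear combination of $\psi$ and $\phi\psi$ with bounded coefficients, plus $O(\delta)$. Both functions have mean $O(\delta)$ under each $Q_n$. Apply (7) to them with $u=\ln(8T)$ and $k=1+\sqrt t$. With probability at least $1/2$, their empirical means are $O(\delta+\ln T/\sqrt t)$ for all $t\le T$. The right side of (A.2) is then $O(\delta^2+\delta\ln T/\sqrt t)=O(t^{-1/2})$.

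*The left side.* By (5), $c_n^{(t)}=\sqrt{2r}\,s_n+O(r)$, where $s_n^2=\operatorname{Var}_wZ_{n,w}$. At $\delta=0$, we have $Z_{3,w}=(Z_{1,w}+Z_{2,w})/2$, and the functions $1,Z_{1,w},Z_{2,w}$ are linearly independent. The strict triangle inequality gives $(s_1+s_2)/2-s_3>0$. By compactness, this gap is bounded below uniformly over $w\in\Delta$ and small $\delta$. The left side of (A.2) is therefore at least a positive constant times $\sqrt{\ln t/t}$ for large $t$.

Consequently, with probability at least $1/2$, arm 3 is never played between some constant time and $T$. On that event $w_3^{(T)}=O(1/T)$, and (A.1) gives $R_T\ge\gamma_0/(2\sqrt T)$ for large $T$. ∎

### B. Counterexample for SimCos

**Proof of Proposition 2:** Let $\Omega=\{y_1,y_2,y_3,y_4\}$, $\mathcal E_1=\mathcal E_3=\{y_1\}$, $\mathcal E_2=\{y_2\}$ and $o_n=0$. Let $P=Q_3$ be uniform. For a small fixed $\delta\in(0,1/4]$, put
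$$4Q_1=(1+\delta,\,1-2\delta,\,1+\delta,\,1),\qquad 4Q_2=(1-2\delta,\,1+\delta,\,1+\delta,\,1).$$
The simulation cost is $\max_{i=1,2}1/Q_w(y_i)-1$. Since $Q_w(y_1)+Q_w(y_2)=\frac12-\frac\delta4(1-w_3)$, the optimum is $e_3$, and
$$R_T\ge2\delta\big(1-w_3^{(T)}\big). \tag{B.1}$$

At round $t$, write $w=w^{(t-1)}$, and let $k_i$ count the earlier samples equal to $y_i$. Up to terms independent of $n$, SimCos (ISOL's Algorithm 2 and Eq. (38)) minimizes over $n$ the score
$$\max_{i=1,2}A_i\Big(1+\frac{1-Q_n(y_i)/Q_w(y_i)}t\Big)+o(1/t),\qquad A_i=\frac{k_i}{t-1}\cdot\frac{P(y_i)^2}{Q_w(y_i)^2\,\widehat\mu_i^2}.$$
The $o(1/t)$ term is the confidence width. The estimate $\widehat\mu_i$ averages $\mathbf 1\{x^{(s)}=y_i\}P(y_i)/Q_{w^{(s)}}(y_i)$ over past rounds, and each nonzero term is $1+O(\delta)$. The argument below also applies if $\widehat\mu_i$ lags by one round.

Every sample equals $y_i$ with conditional probability at least $1/8$. Almost surely, therefore, $k_1,k_2\to\infty$, and $A_1,A_2\ge1/2$ eventually. We consider only large $t$.

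Let $X_t=\ln(A_1/A_2)$. For a suitable absolute constant $C_0$, if $|X_t|>C_0\delta/t$, then one index $i$ attains the maximum in all three scores. Arm $i$ then beats arm 3 by at least $\delta/(4t)$. Hence
$$I_t=3\ \Longrightarrow\ |X_t|\le C_0\delta/t. \tag{B.2}$$

Suppose $x^{(t-1)}=x^{(t)}=y_1$. From round $t$ to round $t+1$:

- $\ln k_1$ increases by $(1+o(1))/k_1$, and $k_2$ is unchanged;
- $\ln(\widehat\mu_1/\widehat\mu_2)$ increases by $(1+O(\delta)+o(1))/k_1$;
- each $\ln Q_w(y_i)$ changes by $O(\delta/t)$.

Since $k_1\le t$,
$$X_{t+1}-X_t=-\frac{1+O(\delta)+o(1)}{k_1}\le-\frac1{2t}.$$
For small $\delta$, (B.2) therefore rules out $I_t=I_{t+1}=3$.

Almost surely, the rounds with $x^{(t-1)}=x^{(t)}=y_1$ have lower density at least $1/64$, by comparison with independent coins of bias $1/8$. Hence $\liminf_T(1-w_3^{(T)})\ge1/128$. By (B.1) and Fatou's lemma, $\liminf_T\mathbb ER_T\ge\delta/64$. ∎
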